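\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\F}{\mathbb F}
\newcommand{\Z}{\mathbb Z}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\lct}{lct}

\title{Restricted Sums of a 2-Power Subgroup\\ of Order at Least $5.2\log 2p$ Fill $\F_p$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $p$ be any prime and let $H\le\F_p^\times$ have order $s$, a power of two. We prove that if $s\ge 5.2\log 2p$, then every residue is a sum of exactly $s/2$ distinct elements of $H$. The bound is optimal up to the constant, and it proves a conjecture of Ben-Sasson, Carmon, Hab\"ock, Kopparty and Saraf. Consequently the Krachun--Kazanin--Kambir\'e counterexample to proximity gaps does not need a specially chosen prime. On every 2-power subgroup of order at least a rate-dependent multiple of $\log p$, their entire line is close to the code, at a radius $\Omega(1/\log p)$ below one minus the rate. We also find the number of sums asymptotically for almost all primes of size $e^{\Theta(s)}$, in logarithmic density.
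\end{abstract}

\section{Introduction}

The proximity gaps conjecture of \cite{BCIKS20} predicted that a line $f+zg$ with many points close to a Reed--Solomon code has correlated agreement with the code, at radii approaching one minus the rate. Kambir\'e \cite{Kam26}, following a sketch of Krachun and Kazanin, refuted it over prime fields with the monomial line $X^{rm}+zX^{(r-1)m}$; see also \cite{KKH26}. The construction uses a template from \cite{BCHKS25}. It gives one close point for each element of
\[
H^{(+r)}=\Bigl\{\sum_{h\in S}h : S\subseteq H,\ |S|=r\Bigr\},
\]
where $H\le\F_p^\times$ has order $s$, a power of two. Kambir\'e calls a prime bad if sums that differ over $\mathbb C$ collide modulo $p$. He then shows by counting that $[4^s,8^s]$ contains a prime that is not bad. The prime is not specified, and the sums occupy a vanishing fraction of its field.

We ask how bad a bad prime can be. Can collisions make $H^{(+r)}$ collapse? When $p$ is so small that collisions are forced, can they keep the sums from filling the field? We show that there are always at least $\min\{p,e^{\Omega(s)}\}$ sums when $r/s$ stays away from $0$ and $1$. In particular, with all logarithms natural,
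\[
H^{(+s/2)}=\F_p\qquad\text{whenever } s\ge 5.2\log 2p .
\]
There are never more than $3^{s/2}$ sums, so $s\ge 1.82\log p$ is necessary. As an example, for every prime $p<2^{284}$ with $p\equiv1\pmod{1024}$, each residue is a sum of $512$ distinct $1024$th roots of unity.

It was conjectured in \cite[Conjecture 1.12]{BCHKS25} that infinitely many primes $p$ have a subgroup of order at most $10\log p$ whose half-size subset sums take at least $p/10$ values. The evidence given there was the case of Mersenne primes. Our result proves the conjecture, with all of $\F_p$ in place of a tenth. Earlier results valid for every prime need larger subgroups. Zhu and Wan \cite{ZW12} treat orders above roughly $\sqrt p$. Konyagin's estimate \cite{Kon92} (see \cite[\S2]{BV22}) gives equidistribution of unrestricted subset sums for orders $(\log p)^{2+o(1)}$. On the coding side, probabilistic arguments already show that \emph{some} line fails at a gap of order $1/\log p$ \cite{CS25,DG25}. We do not improve the order of that gap. We show that the explicit monomial line achieves it, at every $z$ and with no selection of the prime.

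The proof has two ingredients. First, a residue is a sum of $s/2$ distinct elements exactly when a certain lattice coset meets the open cube $(-2,2)^d$, where $d=s/2$. Second, we prove a covering theorem: if a lattice and a convex body share a rationally irreducible symmetry group, then volume $e^d$ times the determinant forces every coset to meet the body. The result follows because $e<4$.

Covering bounds for general lattices were recently obtained in \cite{LRR26,Fl26}. Any constant above $4$ would be useless here, so we prove the symmetric case directly and do not rely on those papers. The tools are borrowed from complex geometry. They are the basis type divisors of \cite{FO18}, the volume estimate of \cite{BJ20}, and the use of bases compatible with two filtrations to intersect optimal centres \cite{AZ22,Zhu21}. A section is then produced from an isolated singularity, as in \cite{AS95}. Volume bounds for convex bodies were derived from K\"ahler geometry in \cite{BB17}.

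\section{Statement of the Results and Proofs}

Our main result has no exceptional primes.

\begin{theorem}\label{thm:sums}
Let $p$ be a prime, $d$ a power of two, and $H\le\F_p^\times$ a subgroup whose order $s$ is divisible by $2d$. Let $d\le r\le s-d$.
\begin{itemize}
\item[(a)] If $2p\le(4/e)^d$, and in particular if $d\ge2.6\log 2p$, then $H^{(+r)}=\F_p$.
\item[(b)] In all cases, $|H^{(+r)}|\ge\min\{p,\ \tfrac12e^{d/200}\}$.
\end{itemize}
\end{theorem}

By the Siegel--Walfisz theorem, for each large power of two $s$ there is a prime $p\equiv1\pmod s$ in $[e^{s/7},e^{s/6}]$. Part (a) applies to it with $d=r=s/2$, and $s\le7\log p$. This gives the conjecture of \cite{BCHKS25}.

As in the proof in \cite{Kam26}, $\mathrm{RS}[\F_p,\mathcal D,k]$ consists of the evaluations on $\mathcal D$ of polynomials of degree at most $k$. We write $\Delta$ for relative Hamming distance and $\mathcal C^2$ for the interleaved code.

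\begin{theorem}\label{thm:line}
Fix a dyadic rational $\rho\in(0,\frac12]$ and $C>0$. Let $n$ be a sufficiently large power of two, and let $p\equiv1\pmod n$ be any prime. Let $\mathcal D\le\F_p^\times$ have order $n$, and put $k=\rho n$ and $\mathcal C=\mathrm{RS}[\F_p,\mathcal D,k]$. For $s\mid n$ put
\[
f=X^{k+2n/s},\qquad g=X^{k+n/s},\qquad \delta=1-\rho-\tfrac2s .
\]
\begin{itemize}
\item[(a)] If $n\ge\frac{12}\rho\log p$, there is an $s\le\frac{12}\rho\log p$ such that $\Delta(f+zg,\mathcal C)\le\delta$ for every $z\in\F_p$.
\item[(b)] If $p\ge n^C$, there is an $s=O_{\rho,C}(\log n)$ such that $\Delta(f+zg,\mathcal C)\le\delta$ for at least $n^C$ values of $z$.
\end{itemize}
In both cases $\Delta([f,g],\mathcal C^2)\ge\delta+1/s$.
\end{theorem}

Let $N(s,r)$ be the number of values taken by sums of $r$ distinct complex $s$th roots of unity. Reduction modulo a prime above $p$ gives $|H^{(+r)}|\le\min\{p,N(s,r)\}$. Typical primes attain this bound asymptotically.

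\begin{theorem}\label{thm:typical}
Fix $0<a<b$ and $\rho\in(0,\frac12]$. Let $s\to\infty$ through powers of two, with $r/s\to\rho$. Choose a prime $p\equiv1\pmod s$ in $[e^{as},e^{bs}]$ with probability proportional to $(\log p)/p$, and let $H\le\F_p^\times$ have order $s$. Then
\[
\frac{|H^{(+r)}|}{\min\{p,N(s,r)\}}\longrightarrow1\qquad\text{in probability.}
\]
\end{theorem}

We will see that $N(s,s/2)=(3^{s/2}+1)/2$. So for typical primes, the threshold for covering almost all of $\F_p$ by half-size sums is $s\sim\frac2{\log3}\log p$.

\medskip
\noindent\textbf{Choosing parameters.}
In Theorem~\ref{thm:line}(a), let $s$ be the largest power of two not exceeding $\frac{12}\rho\log p$. Then $\rho s>6\log p$. Since $p>n$ is large, $\rho s-2\ge5.2\log2p$. In Theorem~\ref{thm:line}(b), let $s$ be the least power of two with $\rho s-2\ge400\log(2n^C)$. In both cases, for large $n$, we have $s\mid n$ and $\rho s\in\Z$. Put
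\[
m=n/s,\qquad r=\rho s+2,\qquad\text{so that}\qquad k=(r-2)m,\qquad\delta=1-r/s .
\]
Let $d$ be the largest power of two not exceeding $\min\{r,s-r\}$. Then $2d\mid s$ and $d>(\rho s-2)/2$. Thus $d\ge2.6\log2p$ in case (a), and $\frac12e^{d/200}\ge n^C$ in case (b).

\medskip
\noindent\textbf{From sums to close points.}
This step is the argument of \cite{BCHKS25,Kam26}.

\begin{proof}[Proof of Theorem~\ref{thm:line} from Theorem~\ref{thm:sums}]
The map $x\mapsto x^m$ is $m$-to-one from $\mathcal D$ onto the subgroup $H$ of order $s$. For $S\subseteq H$ of size $r$, the polynomial
\[
\prod_{h\in S}(X^m-h)=f-\Bigl(\sum_{h\in S}h\Bigr)g+(\text{terms of degree at most }k)
\]
therefore has $rm=(1-\delta)n$ roots in $\mathcal D$. Hence $\Delta(f+zg,\mathcal C)\le\delta$ whenever $-z\in H^{(+r)}$, and Theorem~\ref{thm:sums} gives both counts. The polynomial $g$ has degree $(r-1)m>k$, so it agrees with any codeword in at most $(r-1)m$ places. Thus $\Delta([f,g],\mathcal C^2)\ge\Delta(g,\mathcal C)\ge\delta+1/s$.
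\end{proof}

\noindent\textbf{From lattice points to sums.}
Let $d$ be a power of two and let $\xi$ have order $2d$, so that $\xi^d=-1$. For $w=(w_0,\dots,w_{d-1})\in\Z^d$ write $w(\xi)=\sum w_i\xi^i$ and $|w|=\sum|w_i|$. For integers $0\le r\le \ell$ define
\[
W(\ell,r)=\{w\in\{-1,0,1\}^\ell:\ |w|\le r,\ |w|\equiv r \bmod 2\}.
\]
For $r\le d$ we have
\begin{equation}\label{eq:ternary}
\langle\xi\rangle^{(+r)}=\{w(\xi):w\in W(d,r)\}.
\end{equation}
Indeed, cancelling the pairs $\{\xi^i,-\xi^i\}$ in an $r$-subset leaves a vector of $W(d,r)$. Conversely, such a vector has $d-|w|\ge(r-|w|)/2$ zero coordinates, so there is room to add $(r-|w|)/2$ pairs. Over $\mathbb C$ the values $w(\xi)$ are distinct, so $N(2d,r)=|W(d,r)|$. The binomial theorem gives $|W(d,d)|=(3^d+1)/2$.

We will produce such vectors with the following covering theorem.

\begin{proposition}\label{prop:cover}
Let $\Lambda\subset\R^d$ be a lattice of full rank, and $K$ a convex body with $0$ in its interior. Suppose that a group $\Gamma$ of linear maps preserves both $\Lambda$ and $K$, and that $\Lambda\otimes\mathbb Q$ has no nonzero proper $\Gamma$-invariant subspace. If
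\[
\vol K>\frac{(d+1)^d}{d!}\det\Lambda,
\]
then every translate of the interior of $K$ contains a point of $\Lambda$.
\end{proposition}

Since $(d+1)^d/d!=\prod_{j\le d}(1+1/j)^j<e^d$, it suffices that $\vol K\ge e^d\det\Lambda$. The constant is nearly sharp. The body $\{\|x\|_1\le d/2\}$ has volume $d^d/d!$, and its translate by $(\frac12,\dots,\frac12)$ has no interior point in $\Z^d$.

\begin{proof}[Proof of Theorem~\ref{thm:sums} from Proposition~\ref{prop:cover}]
Let $H_0=\langle\xi\rangle\le H$ have order $2d$. We have $0\le r-d\le s-2d$, so we may fix $r-d$ elements of $H\setminus H_0$. This shows that $H^{(+r)}$ contains a translate of $H_0^{(+d)}$.

(a) The homomorphism
\[
\Z^d\to\F_p\times\Z/2\Z,\qquad w\mapsto\bigl(w(\xi),\ |w|\bmod2\bigr)
\]
is onto, because $p$ is odd and $(1,1)$ lies in the image. Its kernel $\Lambda$ has determinant $2p$. The signed shift
\[
\sigma(w_0,\dots,w_{d-1})=(-w_{d-1},w_0,\dots,w_{d-2})
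\]
multiplies $w(\xi)$ by $\xi$ and preserves $|w|$. So it preserves $\Lambda$, and it also preserves $K=[-2,2]^d$. Its characteristic polynomial $x^d+1$ is irreducible over $\mathbb Q$, so it has no nonzero proper invariant rational subspace.

As $\vol K=4^d\ge e^d\cdot2p$, Proposition~\ref{prop:cover} shows that every coset of $\Lambda$ in $\Z^d$ meets $(-2,2)^d$. The integer points of this open cube form $\{-1,0,1\}^d$. Taking the coset that maps to $(z,\ d\bmod 2)$, we get $w\in W(d,d)$ with $w(\xi)=z$. By \eqref{eq:ternary}, $H_0^{(+d)}=\F_p$. The condition $d\ge2.6\log2p$ is sufficient because $2.6\log(4/e)>1$.

(b) By (a) we may assume $2p>(4/e)^d$. We may also assume $d\ge256$, since otherwise $\frac12e^{d/200}<1$. Put $d'=d/8$ and
\[
q=p^{1/d'}>(4/e)^8\,2^{-1/32}>21 .
\]
As above, it is enough to count the values $w(\xi')$ for $w\in W(d',d')$, where $\xi'=\xi^8$.

The lattice $\Lambda'=\{w\in\Z^{d'}:w(\xi')=0\}$ has determinant $q^{d'}$ and is invariant under the signed shift. By Proposition~\ref{prop:cover}, the $\Lambda'$-translates of the centred cube of side $eq$ cover $\R^{d'}$. That cube therefore contains a measurable fundamental domain $\Omega$. Suppose a coset of $\Lambda'$ has $L$ points in $[-1,1]^{d'}$. The translates of $\Omega$ by these points are disjoint and lie in a cube of side $2+eq$. Hence $L\le(e+2/q)^{d'}\le2.82^{d'}$. The number of values is at least $\frac12(3/2.82)^{d/8}\ge\frac12e^{d/200}$.
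\end{proof}

\noindent\textbf{Finding the lattice points.}
We work on the torus $T=(\mathbb C^\times)^d$, with identity $\one$ and Haar measure $\mu$. A \emph{divisor over $T$} is a prime divisor $E$ on a smooth variety $Y$ with a proper birational morphism $Y\to T$. Its \emph{centre} is its image in $T$, an irreducible proper closed subvariety. Its \emph{log discrepancy} is $A(E)=1+\ord_E(K_{Y/T})$. The log canonical threshold of a nonzero Laurent polynomial $F$ is
\[
\lct(F)=\inf_E\frac{A(E)}{\ord_EF}\in(0,\infty].
\]
We use three known results.

\begin{quote}
\textbf{(F1)} (See \cite[\S\S3, 8]{Kol97}.) If $\lct(F)$ is finite, the infimum is attained. The function $|F|^{-2c}$ is locally integrable for $0<c<\lct(F)$. On the nonzero elements of a finite-dimensional space of Laurent polynomials, $\lct$ takes finitely many values. (For the last statement, take a log resolution of the family and use generic smoothness and Noetherian induction.)

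\textbf{(F2)} (Kawamata \cite[Proposition 1.5]{Kaw97}.) Let $0<c\le\lct(F)$. Call the centre of $E$ a \emph{log canonical centre} if $A(E)=c\ord_EF$. Every irreducible component of the intersection of two log canonical centres is a log canonical centre.

\textbf{(F3)} (H\"ormander's theorem, in the form of \cite[\S5]{Dem82}.) Let $\varphi$ be the sum of a plurisubharmonic function and a smooth strictly plurisubharmonic function on $T$. Let $\beta$ be a smooth, compactly supported, $\bar\partial$-closed $(0,1)$-form with $\int|\beta|^2e^{-\varphi}d\mu<\infty$. Then $\beta=\bar\partial u$ for some $u$ with $\int|u|^2e^{-\varphi}d\mu<\infty$.
\end{quote}
Statement (F3) is the theorem for $(d,1)$-forms on the Stein manifold $T$ with its flat invariant metric. We identify these with $(0,1)$-forms using $\bigwedge_i dx_i/x_i$, which has constant norm.

\begin{proof}[Proof of Proposition~\ref{prop:cover}]
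Choose coordinates in which $\Lambda=\Z^d$. The hypothesis becomes $\tau:=(d!\vol K)^{1/d}>d+1$.

\smallskip
\emph{Step 1: a very singular polynomial.}
For a large integer $t$, let $V$ be the span of the monomials $x^\lambda$ with $\lambda\in tK\cap\Z^d$. Its dimension is $\nu=(1+o(1))t^d\vol K$. For a basis $B$ of $V$, let $F_B$ be the product of the elements of $B$. All exponents of $F_B$ lie in $t\nu K$.

A divisor $E$ over $T$ filters $V$ by the subspaces $V_j(E)=\{P\in V:\ord_EP\ge j\}$. Put $S(E)=\sum_{j\ge1}\dim V_j(E)$. For every basis $B$,
\begin{equation}\label{eq:basis}
\ord_EF_B=\sum_{j\ge1}|B\cap V_j(E)|\le S(E).
\end{equation}
Equality holds if $B$ is \emph{compatible} with $E$, meaning that each $V_j(E)$ is spanned by a subset of $B$. Any two filtrations of a finite-dimensional space have a common compatible basis, by the Bruhat decomposition.

Let $c=\min_B\lct(F_B)$, which exists by (F1). Let $E_0$ be the exceptional divisor of the blow-up of $\one$. Then $A(E_0)=d$. Vanishing to order $j$ at $\one$ imposes at most $\binom{j+d-1}d$ linear conditions, so
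\[
S(E_0)\ge(1+o(1))\,t^{d+1}\int_0^\tau\Bigl(\vol K-\frac{y^d}{d!}\Bigr)dy=(1+o(1))\,t\nu\,\frac{d\tau}{d+1}.
\]
A basis compatible with $E_0$ shows that $c\le d/S(E_0)$. As $\tau>d+1$, we can fix $t$ so that
\begin{equation}\label{eq:theta}
\theta:=c\,t\nu<1 .
\end{equation}

\emph{Step 2: the singularity can be placed at a point.}
Using a compatible basis, we see that $A(E)\ge cS(E)$ for every $E$. Call $E$ \emph{extremal} if equality holds. By \eqref{eq:basis},
\begin{equation}\label{eq:extremal}
A(E)=c\ord_EF_B\ \text{ for some basis }B\quad\Longrightarrow\quad E\text{ is extremal}.
\end{equation}
In particular extremal divisors exist, by (F1).

The torus acts on itself by translations, and $\Gamma$ acts on it by monomial automorphisms. Let $G$ be the group that these maps generate. Translations rescale the monomials spanning $V$, and $\Gamma$ permutes them. So $G$ preserves $V$, hence also $A$, $S$ and the set of extremal divisors.

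Choose an extremal $E$ whose centre $Z$ has the least possible dimension. After a translation, $\one\in Z$. We claim that
\begin{equation}\label{eq:block}
\gamma\in G,\quad\gamma Z\cap Z\ne\emptyset\quad\Longrightarrow\quad\gamma Z=Z .
\end{equation}
To see this, take a basis $B$ compatible with both $E$ and $\gamma E$. We have $\lct(F_B)\ge c$, and both $Z$ and $\gamma Z$ are log canonical centres for $F_B$ and $c$. By (F2) and \eqref{eq:extremal}, any component of $Z\cap\gamma Z$ is the centre of an extremal divisor. Its dimension is therefore at least $\dim Z$. Since $Z$ and $\gamma Z$ are irreducible of that dimension, they coincide.

For $x\in Z$ we have $x\in xZ\cap Z$, so $xZ=Z$ by \eqref{eq:block}. Thus $Z$ is a closed connected subgroup of $T$, that is, a subtorus. Every element of $\Gamma$ fixes $\one$, so \eqref{eq:block} also shows that $\Gamma$ preserves $Z$. The lattice $\{\lambda\in\Z^d:x^\lambda=1\text{ on }Z\}$ is then $\Gamma$-invariant, of rank $d-\dim Z\ge1$. By irreducibility its rank is $d$. Hence $Z=\{\one\}$.

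Let $F=F_B$ for a basis $B$ compatible with $E$. We have shown that
\[
\lct(F)=c,\qquad A(E)=c\ord_EF,\qquad\text{and $E$ has centre }\{\one\}.
\]

\emph{Step 3: from the singularity to a lattice point.}
Fix $v\in\R^d$. Write $y=(\log|x_1|,\dots,\log|x_d|)$ and $h_K(y)=\max_{\lambda\in K}\langle\lambda,y\rangle$. For small $\epsilon>0$ put
\[
\varphi=(1-\epsilon)c\log|F|^2+\epsilon A(E)\log\sum_i|x_i-1|^2+2\langle v,y\rangle+\epsilon\sqrt{1+\|y\|^2}.
\]
The first three terms are plurisubharmonic, and the last is smooth and strictly plurisubharmonic. The weight has three further properties.
\begin{itemize}
\item[(i)] $e^{-\varphi}$ is locally integrable away from $\one$. This holds because $(1-\epsilon)c<\lct(F)$.
\item[(ii)] $e^{-\varphi}$ is not integrable on any neighbourhood of $\one$. Indeed, let $\pi=0$ be a local equation of $E$ at a general point. Each $x_i-1$ vanishes on $E$, so the pullback of $e^{-\varphi}$ is at least a constant times $|\pi|^{-2A(E)}$. The Jacobian is comparable to $|\pi|^{2A(E)-2}$, and $|\pi|^{-2}$ is not integrable.
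\item[(iii)] $\varphi\le\Phi+O(1)$, where $\Phi=2\langle v,y\rangle+2h_K(y)$. Indeed, the first term of $\varphi$ is at most $2\theta h_K(y)+O(1)$. The second and fourth together are at most $\epsilon(2A(E)+1)\|y\|+O(1)$. Since $0$ is interior to $K$, the function $h_K(y)$ is at least a positive multiple of $\|y\|$. So \eqref{eq:theta} gives the bound once $\epsilon$ is small.
\end{itemize}

Let $\chi$ be smooth, compactly supported and equal to $1$ near $\one$. By (i), we may apply (F3) to $\beta=\bar\partial\chi$. This gives $u$ with $\int|u|^2e^{-\varphi}d\mu<\infty$ such that $U=\chi-u$ is holomorphic on $T$. Near $\one$ the function $u$ is holomorphic, and (ii) forces $u(\one)=0$. Hence $U(\one)=1$. By (iii) and the compact support of $\chi$, we have $\int|U|^2e^{-\Phi}d\mu<\infty$.

Expand $U=\sum_{\lambda\in\Z^d}U_\lambda x^\lambda$ as a Laurent series. Parseval's identity in the angular variables gives
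\[
\sum_\lambda|U_\lambda|^2\int_{\R^d}e^{2\langle\lambda-v,y\rangle-2h_K(y)}\,dy<\infty .
\]
Choose $\lambda$ with $U_\lambda\ne0$. Suppose $\lambda-v$ is not interior to $K$. Then the exponent is nonnegative along some ray, by the separation theorem. Being Lipschitz, it is bounded below on a tube around that ray, and the integral diverges. This contradiction shows that $\lambda$ lies in the interior of $v+K$.
\end{proof}

\noindent\textbf{Counting the sums for typical primes.}
We average the resultant bound of \cite{Kam26} over primes. This loses a power of $\log s$. We remove the loss using the multiplicity of Fourier coefficients, an idea used for the $ax+b$ chain in \cite[\S3]{BV22}.

\begin{proof}[Proof of Theorem~\ref{thm:typical}]
Put $d=s/2$. Taking complements, we may assume $r\le d$. By Stirling's formula, uniformly for $0\le j\le\ell$,
\[
\log|W(\ell,j)|=\ell\,\psi(j/\ell)+O(\log\ell),\qquad
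\psi(x)=\max_{0\le y\le x}\Bigl(y\log\frac2y+(1-y)\log\frac1{1-y}\Bigr).
\]
The function $\psi$ is continuous. Hence $N:=N(s,r)=e^{(\kappa+o(1))s}$, where $\kappa=\psi(2\rho)/2$.

By the Siegel--Walfisz theorem, the weights $(\log p)/p$ of our primes sum to $2(b-a)+o(1)$. The same formula holds for every fixed subinterval of $[a,b]$, so $(\log p)/s$ is asymptotically uniform on $[a,b]$. It therefore suffices to fix $\epsilon>0$ and treat the ranges $p\ge e^{(\kappa+\epsilon)s}$ and $p\le e^{(\kappa-\epsilon)s}$.

Given $p$, choose $\xi$ uniformly among the $d$ generators of $H$. Let $Q\in\Z^d$ be nonzero, and let $\zeta$ be a primitive complex $s$th root of unity. The norm of $Q(\zeta)$ is a nonzero integer of absolute value at most $|Q|^d$. If $Q$ vanishes at $j$ generators of $H$, then $j$ distinct primes above $p$ divide $Q(\zeta)$, so $p^j$ divides the norm. Summing over $p$ gives
\[
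\mathbb E_{p,\xi}\bigl[p\cdot1_{Q(\xi)=0}\bigr]\le\frac{\log|Q|}{2(b-a)+o(1)} .
\]
Now let $Q$ be random, independent of $(p,\xi)$, with $|Q|=O(s)$. By Markov's inequality, with probability $1-o(1)$ over $(p,\xi)$,
\begin{equation}\label{eq:collision}
\Pr_Q[Q(\xi)=0]\le\Pr_Q[Q=0]+\frac{\log^2s}p .
\end{equation}
We will also use that a random variable with collision probability $\alpha$ takes at least $1/\alpha$ values.

\smallskip
\emph{Primes $p\ge e^{(\kappa+\epsilon)s}$.}
Apply \eqref{eq:collision} to $Q=w-w'$, with $w,w'$ independent and uniform in $W(d,r)$. The collision probability of $w(\xi)$ is at most $(1+o(1))/N$. So $|H^{(+r)}|\ge(1-o(1))N$.

\smallskip
\emph{Primes $p\le e^{(\kappa-\epsilon)s}$.}
Fix a large power of two $M$ and put $d_0=d/M$. By continuity of $\psi$, we can choose $M$ so that, for large $s$,
\[
d_0\le r,\qquad|W(d-d_0,r-d_0)|\ge e^{(\kappa-\epsilon)s}.
\]
Let $Y\in\Z^d$ have independent uniform signs in the $d_0$ coordinates divisible by $M$, and zeros elsewhere. Independently, let $X$ be supported on the other coordinates and uniform in $W(d-d_0,r-d_0)$. Then $X+Y\in W(d,r)$.

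For $u\in\F_p$ write $\widehat X(u)=\mathbb E\,e^{2\pi iuX(\xi)/p}$, and define $\widehat Y$ in the same way. Thus
\[
\widehat Y(u)=\prod_{0\le j<d_0}\cos(2\pi u\xi^{Mj}/p).
\]
Fix $J$ with $\binom{2J}J4^{-J}\le e^{-2bM}$. A sum of $2J$ independent copies of $Y$ is then the zero vector with probability at most $e^{-bs}\le1/p$. Apply \eqref{eq:collision} to this sum, and to the difference of two independent copies of $X$. Outside an event of probability $o(1)$, Fourier inversion gives
\[
\sum_u\widehat Y(u)^{2J}\le1+\log^2s,\qquad\sum_u|\widehat X(u)|^2\le1+\log^2s .
\]
Since $\xi^{Md_0}=-1$, the function $\widehat Y$ is invariant under $u\mapsto\xi^Mu$. Each nonzero orbit has $2d_0$ elements. Hence $\widehat Y(u)^{2J}\le(1+\log^2s)/(2d_0)$ for all $u\ne0$, and
\[
\sum_{u\ne0}|\widehat X(u)\widehat Y(u)|^2\le(1+\log^2s)\Bigl(\frac{1+\log^2s}{2d_0}\Bigr)^{1/J}=o(1).
\]
The collision probability of $(X+Y)(\xi)$ is therefore $(1+o(1))/p$. By \eqref{eq:ternary}, $|H^{(+r)}|\ge(1-o(1))p$.
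\end{proof}

\end{document}
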